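# A SHORT CONVERGENCE PROOF FOR A SUBGRADIENT ALGORITHM WITH SPACE DILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short self-contained proof of Pham Trong Quat's convergence theorem for his variant of Shor's r-algorithm. The theorem concerns a coercive maximum of finitely many smooth strictly convex functions. It assumes that the affine hull of the subdifferential misses the origin at every nonoptimal point of the initial sublevel set. The proof rests on one elementary estimate for the inverse dilation matrices, and needs neither Shor's theorem on widths of convex sets nor a covering argument. Under the same assumption on the subdifferential, it applies to every coercive strictly convex function on $R^n$.*

## 1. INTRODUCTION

Consider the problem

$$\min f(x), \qquad x\in R^n, \tag{1}$$

where $f:R^n\to R$ is strictly convex and

$$f(x)\to+\infty \quad\text{as}\quad |x|\to+\infty. \tag{2}$$

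These assumptions hold throughout, and $x^*$ denotes the unique solution. The main instance is the minimax problem, in which

$$f=\max\{f_1,\dots,f_m\} \tag{3}$$

and the $f_i$ are strictly convex and continuously differentiable.

For a unit vector $S$ and a number $\beta>0$, the space dilation along $S$ is the symmetric matrix

$$R_\beta(S)=I+(\beta-1)SS^T.$$

Its determinant is $\beta$ and its inverse is $R_{1/\beta}(S)$. The r-algorithm of Shor and Zhurbenko [7] dilates the space along the difference of two successive subgradients; see also [1], [2], [6]. Pham Trong Quat [3, Theorem 2] combined it with a line search of Wolfe type and showed that, for functions (3), the iterates converge to $x^*$ provided that

$$0\notin \operatorname{aff}\partial f(x)\quad\text{whenever}\quad f(x)\le f(x^1),\ x\ne x^*. \tag{4}$$

Here $x^1$ is the starting point, $\partial f$ is the subdifferential and aff is the affine hull.

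The only earlier proof known to us is the one in [3], which has two substantial parts. The first is imported from Shor [6, Theorem 3.11]. In the form quoted in [3], it bounds from below, infinitely often, the relative width of an enlarged Goldstein subdifferential at the current iterate. The second part contradicts this bound by means of a uniform estimate for the distance from $0$ to $\operatorname{aff}\partial f(x)$ on a level surface and a finite covering of that surface.

We replace both parts by inequality (10) below, which comes from summing the rank-one updates of the inverse matrices. Comparing it with a determinant gives iterations at which the weights of earlier updates decay geometrically. One passage to the limit along these iterations then shows that $0\in\operatorname{aff}\partial f(\bar x)$ at a cluster point $\bar x$.

Several ingredients are known. Remark 1 and Lemmas 1 and 2 correspond to Remark 1 and Lemmas 1 and 3 of [3], and are proved again here. Comparing the growth of the inverse matrices with their determinant is Shor's idea [6]. Selecting the successive minima of a sequence is a classical device [4, Part One, Chapter 3]. A normal vector to $\operatorname{aff}\partial f(x)$ already appears in [3]. Xie [8] analyses the BFGS method by testing the metric, through the Cauchy–Schwarz inequality, on vectors that cancel the gradient jumps, and obtains a planar BFGS counterpart of our Theorem 1. Our contribution is to use (10) at the successive minima, which makes widths and uniform estimates unnecessary.

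Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 checks condition (4) for the test problem of [3].

## 2. ALGORITHM

Fix parameters

$$0<m_2<m_1<1/2,\qquad 0<\beta<1, \tag{5}$$

and put $\alpha=1/\beta$. Start from $x^1\in R^n$, $B_0=I$ and $u^0=g^0=0$. Iteration $k\ge1$ is as follows.

*Step 1.* Choose $u^k\in\partial f(x^k)$ such that $p^{k-1}=B_{k-1}^Tu^k$ satisfies

$$(p^{k-1},g^{k-1})\le m_1|g^{k-1}|^2. \tag{6}$$

Stop if $u^k=0$.

*Step 2.* Put

$$r_k=|p^{k-1}-g^{k-1}|,\qquad S^k=(p^{k-1}-g^{k-1})/r_k. \tag{7}$$

*Step 3.* Put

$$B_k=B_{k-1}R_\beta(S^k),\qquad g^k=B_k^Tu^k,\qquad d^k=B_kg^k. \tag{8}$$

*Step 4.* Put $x^{k+1}=x^k-t^kd^k$, where $t^k\ge0$ is chosen so that

$$f(x^{k+1})\le f(x^k)-m_2t^k|g^k|^2 \tag{9}$$

and so that the next Step 1 is possible, that is, $(u,d^k)\le m_1|g^k|^2$ for some $u\in\partial f(x^{k+1})$.

In [3], $f$ has the form (3) and $u^k=f_i'(x^k)$ for an index $i$ with $f_i(x^k)=f(x^k)$. Such an $f$ is strictly convex, and such an active gradient lies in $\partial f(x^k)$. Hence every run of the algorithm of [3] is a run of the algorithm above.

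**Remark 1.** A suitable $t^k$ always exists. If the directional derivative $f'(x^k;-d^k)$ is at least $-m_1|g^k|^2$, take $t^k=0$ and a subgradient attaining that derivative. Otherwise the quotient $[f(x^k-td^k)-f(x^k)]/t$ is below $-m_1|g^k|^2$ for small $t>0$ and positive for large $t$, so it equals $-m_1|g^k|^2$ at some $t^k>0$. Then (9) holds, and every $u\in\partial f(x^{k+1})$ satisfies

$$t^k(u,d^k)\le f(x^k)-f(x^{k+1})=m_1t^k|g^k|^2.$$

The results below hold for all admissible choices of $t^k$ and $u^k$.

**Lemma 1.** *If $u^k\ne0$, then $r_k>0$ and $|g^k|\le r_k$.*

P r o o f. The matrix $B_{k-1}$ is invertible, so $p^{k-1}\ne0$. By (5) and (6),

$$r_k^2\ge|p^{k-1}|^2+(1-2m_1)|g^{k-1}|^2\ge|p^{k-1}|^2>0.$$

Since $\beta<1$, we also have $|g^k|=|R_\beta(S^k)p^{k-1}|\le|p^{k-1}|\le r_k$. ∎

## 3. CONVERGENCE

If the algorithm stops, then $0\in\partial f(x^k)$ and $x^k=x^*$. We therefore consider an infinite run. From convex analysis we use only that a finite convex function on $R^n$ is continuous, and that its subdifferential is nonempty, is bounded on bounded sets and has a closed graph [5, Sections 10, 23, 24].

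**Lemma 2.** *The sequences $\{x^k\}$ and $\{u^k\}$ are bounded, $f(x^k)$ decreases to a finite limit $f_\infty$, and $x^{k+1}-x^k\to0$.*

P r o o f. By (9) and (2), the values $f(x^k)$ are nonincreasing and $\{x^k\}$ is bounded. Hence $\{u^k\}$ is bounded, $f_\infty$ is finite, and (9) gives $t^k|g^k|^2\to0$. Since $(u^k,d^k)=|g^k|^2$, the subgradient inequality yields

$$f\Big(\frac{x^k+x^{k+1}}2\Big)\ge f(x^k)-\frac12t^k|g^k|^2.$$

So every cluster point $(x',x'')$ of the pairs $(x^k,x^{k+1})$ satisfies $f\big(\frac{x'+x''}2\big)\ge f_\infty=f(x')=f(x'')$. Strict convexity forces $x'=x''$. ∎

Write $A_k=B_k^{-1}$ and $y^k=u^k-u^{k-1}$.

**Lemma 3.** *For every $a\in R^n$ and $k\ge1$,*

$$|A_ka|\le|a|+(\alpha-1)\sum_{j=1}^k\frac{|(a,y^j)|}{r_j}. \tag{10}$$

P r o o f. By (7) and (8), $S^j=B_{j-1}^Ty^j/r_j$, so $(A_{j-1}a,S^j)=(a,y^j)/r_j$. Therefore

$$A_ja=R_\alpha(S^j)A_{j-1}a=A_{j-1}a+(\alpha-1)\frac{(a,y^j)}{r_j}\,S^j.$$

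Sum over $j$ and use $A_0=I$ and $|S^j|=1$. ∎

**Theorem 1.** *Let $f$ be strictly convex and let (2) and (5) hold. Then every infinite sequence $\{x^k\}$ generated by the algorithm has a cluster point $\bar x$ with $0\in\operatorname{aff}\partial f(\bar x)$.*

P r o o f. Fix $\nu$ with $\sqrt[n]{\beta}<\nu<1$. We claim that the positive numbers $r_k/\nu^k$ have infimum zero. Otherwise, since the $y^j$ are bounded, (10) would give $\|A_k\|=O(\nu^{-k})$ in the operator norm. Then

$$\beta^{-k}=\det A_k\le\|A_k\|^n=O(\nu^{-nk}),$$

which is false because $\beta<\nu^n$.

Consequently there is an infinite set $K$ of indices $k$ at which $r_k/\nu^k$ is smaller than all its predecessors. For these indices,

$$r_k\le\nu^i\,r_{k-i}\qquad(k\in K,\ 0\le i<k). \tag{11}$$

Passing to an infinite subset of $K$, we may assume that $x^k\to\bar x$ along $K$. All limits below are taken along $K$.

Suppose that $0\notin\operatorname{aff}\partial f(\bar x)$. Then $\partial f(\bar x)$ lies in a hyperplane that misses the origin, so there is a vector $a$ with $(a,u)=1$ for all $u\in\partial f(\bar x)$. For each fixed $i\ge0$, Lemma 2 gives $x^{k-i}\to\bar x$, so all cluster points of the bounded sequence $u^{k-i}$ belong to $\partial f(\bar x)$. Thus, for each fixed $i\ge0$,

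$$(a,u^{k-i})\to1,\qquad\text{and hence}\qquad(a,y^{k-i})\to0. \tag{12}$$

On the other hand, Lemma 1, (10) and (11) give, for $k\in K$,

$$(a,u^k)=(A_ka,g^k)\le r_k|A_ka|\le\nu^{k-1}r_1|a|+(\alpha-1)\sum_{i=0}^{k-1}\nu^i\,|(a,y^{k-i})|.$$

The $i$-th term of the sum tends to zero by (12), and it is at most $C\nu^i$, where $C=|a|\sup_j|y^j|$. By dominated convergence the right-hand side tends to $0$. The left-hand side tends to $1$, a contradiction. ∎

The next statement contains Theorem 2 of [3].

**Theorem 2.** *Let $f$ be strictly convex and let (2), (4) and (5) hold. Then every infinite sequence $\{x^k\}$ generated by the algorithm converges to $x^*$.*

P r o o f. The point $\bar x$ of Theorem 1 satisfies $f(\bar x)=f_\infty\le f(x^1)$, so $\bar x=x^*$ by (4). Every cluster point of the bounded sequence $\{x^k\}$ therefore has the value $f_\infty=f(x^*)$, and so equals $x^*$. ∎

**Remark 2.** Condition (4) was used at the single point $\bar x$. The uniform distance estimate in [3] is obtained by passing to the limit in the coefficients of affine combinations of gradients, and these coefficients are not shown there to be bounded. That question does not arise in the present proof.

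## 4. EXAMPLE

The test problem of [3] shows what the vector $a$ means. In it $f=\max\{f_1,f_2\}$ on $R^2$, with

$$f_1(x)=4x_1^2+(x_2-4)^2,\qquad f_2(x)=(2x_1-4)^2+x_2^2.$$

The two functions agree exactly on the line $x=(s,2s)$, where their gradients are $(8s,\,4s-8)$ and $(8s-16,\,4s)$. At $s=1$ these gradients are opposite, so $x^*=(1,2)$. For $s\ne1$ both have inner product $1$ with

$$a=\frac{(1,2)}{16(s-1)}.$$

This vector points along the line of nondifferentiability and is orthogonal to the jump of the gradient across it.

Off the line, $\partial f(x)$ consists of one nonzero vector. Hence (4) holds for every starting point. By Theorem 2, for all parameters satisfying (5), the algorithm either stops at $(1,2)$ or converges to it.
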